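# Optimal Multiple Testing of Linear Forms below the Matrix Completion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple testing for noisy matrix completion has relied on asymptotically normal estimates of linear forms, and hence on a diverging number of observations per row. We study the problem when this number stays bounded and the matrix cannot be estimated consistently. We construct a procedure that controls the false discovery proportion (FDP) in finite samples for every bounded matrix of rank at most $r$, under noise whose law is unknown and may differ from entry to entry. Whenever the singular subspaces can be weakly recovered, at any sampling density, it attains the power of an oracle that knows the matrix and all noise laws up to a relabeling of rows and columns. The price is an arbitrarily small slack in sample size and level. For discrete ratings the procedure is also optimal without recovery: on every instance it rejects asymptotically at least as many hypotheses as any equivariant procedure that controls the FDP at a smaller level with exponentially high confidence. For rank-one matrices with $\pm1$ responses, weak recovery is the exact boundary for discoveries at that confidence. The procedure is not computationally efficient.

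## 1 Introduction

### 1.1 Matrix completion and inference with few ratings

Collaborative filtering models the preferences of $d_1$ users for $d_2$ items by a low-rank matrix $M$, of which $n$ entries are seen with noise. A system built on this model outputs a list of recommendations, and the list is judged by the share of its members that are relevant. Ma, Du, Xia and Yuan (2023) formulated this as the simultaneous testing of linear forms $\langle M,T\rangle$. They controlled the FDP, and with it the false discovery rate (FDR) of Benjamini and Hochberg (1995), by data splitting and symmetric aggregation.

Their guarantee needs $n\gg d_1\log^2d_1$ and a diverging signal-to-noise ratio. Some such condition is inherent in any method that starts from a normal approximation for each entry. In many systems, however, the number of ratings per user does not grow with the catalogue. We therefore study the regime
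$$
n\asymp d_1\asymp d_2 .
$$
Here a fixed fraction of the rows is never observed. Even signals of constant size cannot all be found, so the attainable power becomes a nontrivial quantity.

Two questions arise. The first is whether the FDP can be controlled without knowing the noise. If responses are clicks, for example, the pooled clicks on a list reveal the average of $M_{ij}$ over the list but not the fraction of entries above a threshold. The second is how much power is available, and whether one procedure can attain it for all matrices. This paper addresses both.

### 1.2 Overview of our approach

We average the likelihood over all relabelings of the rows and columns. A list is *certified* if no admissible model gives appreciable joint probability to the observed data and to the event that the FDP of the list exceeds $\alpha$. We report the largest certified list. There are three main results.

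1. **Validity** (Theorem 2). The FDP exceeds $\alpha$ with probability at most $\delta$, at every sample size. No condition is placed on signal strength, incoherence or dependence.
2. **Optimality among valid procedures** (Theorem 4). On every instance, the list is asymptotically at least as long as that of any equivariant competitor that holds a smaller level with exponentially higher confidence.
3. **Oracle power** (Theorems 5 and 6). Under weak recovery, the procedure finds as many true signals as an oracle that knows all $d_1d_2$ response laws up to relabeling. The oracle only has to control the FDP on the one instance it knows.

The proofs have two main ingredients. The first is that the averaged log-likelihood is Lipschitz in the cut norm, uniformly over the responses (Theorem 3). As a result, a model with order $d_1d_2$ free parameters behaves like a polynomially large finite family. The second is that low rank lets us manufacture independent replicates of every entry from a small held-out sample, and so count the nulls in any list (Theorem 1).

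These combine as follows. Running the oracle and then checking its list on held-out data gives a procedure that is valid on *every* instance. By the second result, our procedure does at least as well.

### 1.3 Related work

Confidence intervals for entries and linear forms were developed by Chen et al. (2019) and Xia and Yuan (2021). Huang and Gu (2026) give simultaneous inference in generalized factor models. These works and Ma et al. (2023) rest on normal approximations. Conformal methods (Gui et al., 2023) avoid such approximations but target missing responses rather than their means. Zhu (2019) showed that robustness to weak factors is costly for confidence intervals, and Proposition 2 below is a counterpart for multiple testing.

With a bounded number of observations per row, the literature has concentrated on estimation and detection (Keshavan et al., 2010; Bordenave et al., 2023). Mossel et al. (2016) attained optimal accuracy in the sparse symmetric two-block model at a sufficiently large signal-to-noise ratio. Montanari and Venkataramanan (2021) treated estimation and FDR control for fully observed spiked Gaussian matrices. Our oracle is the permutation-equivariant oracle of compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009); see Sun and Cai (2007) for oracle FDR rules in sequence models. We know of no earlier result on FDP control with optimal power in the present regime.

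Several ideas are borrowed.

- The certificate follows the logic of universal inference (Wasserman et al., 2020), with the normalized maximum likelihood of Shtarkov (1987).
- Optimality of generalized likelihood ratios on the exponential scale goes back to Hoeffding (1965); see also Zeitouni et al. (1992).
- Theorem 3 is a version of the counting lemma (Borgs et al., 2008) for sparse graphs that span all the vertices. We use it together with weak regularity (Frieze and Kannan, 1999).
- Theorem 1 is closest to Abbe et al. (2023), who learn moments of a sparse graphon from weighted stars in held-out edges. It also uses the skeleton identity (Goreinov et al., 1997) and polynomial approximation of functionals (Lepski et al., 1999).
- The proof of Theorem 5 uses the blowing-up argument of Ahlswede et al. (1976).

### 1.4 Outline of the paper

Section 2 shows how to evaluate one list. Section 3 gives the procedure and its guarantees. Section 4 examines the recovery condition, and Section 5 concludes. All proofs are in the Supplement.

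We write $d=d_1\ge d_2$. Limits are taken as $d\to\infty$ with $d_2\asymp n\asymp d$. The rank bound, the level, the response alphabet, the null set and the shape of the linear forms are fixed. Constants may depend on these and on the bounds for $d_2/d$ and $n/d$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sigma_{\min}$ for the smallest singular value.

## 2 An Approach for an Individual List

The data are i.i.d. pairs $(X_l,Y_l)$, $1\le l\le n$. The cell $X_l$ is uniform on $[d_1]\times[d_2]$. Given $X_l=(i,j)$, the response $Y_l$ has law $P_{ij}$ with mean $M_{ij}$, and $\operatorname{rank}(M)\le r$. The laws $P_{ij}$ are otherwise unrelated. Until Section 3.4, responses lie in a known finite set $\mathcal Y\subset[-1,1]$, as clicks and rescaled ratings do.

Fix a pattern $\Gamma\in\mathbb R^{s_1\times s_2}$ with $\sum_{g,h}|\Gamma_{gh}|\le1$. Distinct rows $i_1,\dots,i_{s_1}$ and distinct columns $j_1,\dots,j_{s_2}$ determine
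$$
T=\sum_{g,h}\Gamma_{gh}\,e_{i_g}e_{j_h}^\top ,\qquad M_T=\langle M,T\rangle\in[-1,1].
$$
We identify $T$ with its tuple of indices. Let $\mathcal H$ be the family of all such tuples and $q=|\mathcal H|$. Entries, comparisons of two items for one user, and averages over groups of fixed size all have this form.

For a nonempty set $\Theta_0\subset\mathbb R$, such as $\{\theta\}$ or $(-\infty,\theta]$, we test
$$
H_{0T}:M_T\in\Theta_0,\qquad T\in\mathcal H .
$$
Put $H_T=\mathbb I(M_T\in\Theta_0)$. A *list* is a set $R\subset\mathcal H$ of rejected hypotheses. Its false discovery proportion and its number of true discoveries are
$$
\mathrm{FDP}(R)=\frac{\sum_{T\in R}H_T}{|R|\vee1},\qquad \mathrm{TD}(R)=\sum_{T\in R}(1-H_T).
$$

A *pilot* is a pair $U_0\in\mathbb R^{d_1\times r}$, $V_0\in\mathbb R^{d_2\times r}$ whose rows $u_i,v_j$ have norm at most one. Its *strength* is $\sigma_{\min}(G)\in[0,1]$, where $G=U_0^\top MV_0/(d_1d_2)$. If $G$ is invertible, then
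$$
M_{ij}=A_i^\top G^{-1}B_j,\qquad A_i=\frac1{d_2}\sum_jM_{ij}v_j,\qquad B_j=\frac1{d_1}\sum_iM_{ij}u_i. \tag{1}
$$
Indeed, write $M=F_1F_2^\top$ with $r$ columns in each factor. Then $U_0^\top F_1$ and $F_2^\top V_0$ are invertible, so $MV_0(U_0^\top MV_0)^{-1}U_0^\top M=M$.

Identity (1) is exact however inaccurate the pilot is. The matrix $G$ can be estimated precisely, while $A_i$ and $B_j$ have noisy but unbiased estimates. Products of independent copies then estimate the powers of $M_T$.

**Theorem 1.** *Fix $\kappa,\gamma\in(0,1)$ and a continuous function $\psi$ on $[-1,1]$. There is $\eta_0>0$, depending only on these, with the following property. For every $b_0<\infty$ and $m\asymp d$, there are $c>0$ and a polynomial-time routine that takes a fixed list $R$, a fixed pilot and $m$ observations, and either abstains or returns a number $\widehat N$.*

*Suppose the responses are bounded by $b_0$, and their means are entrywise within $\eta_0$ of a matrix $M$ with $\operatorname{rank}(M)\le r$ and $\|M\|_{\max}\le1$. Then, for large $d$ and with probability at least $1-e^{-cd}$:*

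*(a) if the routine does not abstain, then $\big|\widehat N-q^{-1}\sum_{T\in R}\psi(M_T)\big|\le\gamma$;*

*(b) the routine does not abstain if the pilot has strength at least $\kappa$.*

We apply the theorem to $\psi_\omega(x)=(1-\operatorname{dist}(x,\Theta_0)/\omega)_+$, which dominates the indicator of $\Theta_0$. A list is *accepted at level $\alpha$* if the routine does not abstain and
$$
\widehat N+\gamma\le\alpha|R|/q. \tag{2}
$$
On the event in Theorem 1, an accepted list has FDP at most $\alpha$, whatever the quality of the pilot. By a union bound, all prefixes of a ranking produced by any recommender can be checked on the same held-out sample.

## 3 Multiple Tests

### 3.1 Certified Lists

It is convenient to work more generally. An *instance* is a pair $I=(P,H)$, where $P=(P_{ij})$ is an array of laws on a finite alphabet $\mathcal Y$ and $H\in\{0,1\}^{\mathcal H}$ marks the true nulls. A *relabeling* $\pi$ consists of a permutation of the rows and a permutation of the columns. It maps $I$ to the instance $I^\pi$ with laws $P_{\pi x}$ and indicators $H_{\pi T}$.

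Let $\mathscr C$ be any class of instances closed under relabeling. The main example is the class $\mathscr C_r$ of all instances described in Section 2.

We write $\mathbb P_I$ for probability under $I$, and $\mathbb P_I^\circ$ when $I$ is first relabeled uniformly at random. A procedure is *equivariant* if relabeling its input relabels its output, in distribution. Its performance is then the same under $\mathbb P_I$ and $\mathbb P_I^\circ$. Any procedure becomes equivariant if the data are relabeled at random and the output is relabeled back.

Fix the design $X=(X_1,\dots,X_n)$ and let $\pi$ be uniform. For $y\in\mathcal Y^n$ and a list $R$, define
$$
L_I(y)=\mathbb E_\pi\prod_{l=1}^nP_{\pi X_l}(y_l),\qquad
L_I(y;R)=\mathbb E_\pi\Big[\prod_{l=1}^nP_{\pi X_l}(y_l)\ \mathbb I\Big(\sum_{T\in R}H_{\pi T}>\alpha|R|\Big)\Big],
$$
and
$$
S(X)=\sum_{y\in\mathcal Y^n}\ \sup_{I\in\mathscr C}L_I(y),\qquad Q(y)=\frac{\sup_{I\in\mathscr C}L_I(y)}{S(X)}.
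$$

> **Algorithm 1: Largest certified list**
>
> **Input:** data $(X,Y)$, class $\mathscr C$, levels $\alpha,\delta\in(0,1)$.
>
> 1. Call a list $R$ *certified* if $\ \sup_{I\in\mathscr C}L_I(Y;R)\le\delta\,Q(Y)$.
> 2. Return $\widehat R$, chosen uniformly among the certified lists of largest size.

The empty list is always certified. There are no tuning parameters, and the data are not split.

**Theorem 2.** *Algorithm 1 is equivariant, and for all $d_1,d_2,n$,*
$$
\sup_{I\in\mathscr C}\mathbb P_I\big(\mathrm{FDP}(\widehat R)>\alpha\big)\le\delta .
$$
*In particular, its FDR is at most $\alpha+\delta$.*

### 3.2 Dependence on the Unknown Laws

The suprema in Algorithm 1 range over far more parameters than there are observations, so the certificate might appear too conservative to be useful. Averaging over relabelings prevents this.

For an array $A$ indexed by $k$ rows or columns, define the cut norm
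$$
\|A\|_\square=\max_{|f_1|,\dots,|f_k|\le1}\big|\mathbb E\,A(x_1,\dots,x_k)f_1(x_1)\cdots f_k(x_k)\big|,
$$
where the indices are independent and uniform. Extend $H$ by zero to tuples with a repeated index, and set
$$
\rho(I,I')=\|H-H'\|_\square\vee\max_{y\in\mathcal Y}\|P(y)-P'(y)\|_\square .
$$
For $a\in[0,1]$ and $\beta\ge0$, consider the following smoothed version of $L_I(y;R)$:
$$
Z_I(y;R,a)=\mathbb E_\pi\Big[\prod_{l=1}^nP_{\pi X_l}(y_l)\ e^{-\beta d\,(a-N(\pi))_+^2}\Big],\qquad N(\pi)=\frac1q\sum_{T\in R}H_{\pi T}.
$$
Call an observation *crowded* if its cell is observed more than once, or if its row or column is observed more than $\Delta$ times. Let $b_\Delta(X)$ be the number of crowded observations.

**Theorem 3.** *Fix $p\in(0,1)$, $\Delta$ and $\beta$. There is a constant $C$ such that, for any two instances whose response probabilities are all at least $p$, and for all $X,y,R,a$,*
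$$
\big|\log Z_I(y;R,a)-\log Z_{I'}(y;R,a)\big|\le C\big(d\,\rho(I,I')+1\big)+b_\Delta(X)\log(1/p).
$$

Up to relabeling, the set of all instances is covered by polynomially many $\rho$-balls of any fixed radius (Lemma 1 in the Supplement). Theorem 3 thus replaces the suprema by polynomially many terms, at a cost $e^{\varepsilon d}$ with $\varepsilon$ arbitrarily small.

### 3.3 Theoretical Guarantees

Let $I^{(\eta)}$ be the instance in which each response is replaced, with probability $\eta$, by a uniform element of $\mathcal Y$. The null indicators are unchanged. A procedure $\mathcal R$ is *reliable at level $\alpha'$* if there are $c,\eta_1>0$ such that, for large $d$,
$$
\mathbb P_{I^{(\eta)}}\big(\mathrm{FDP}(\mathcal R)>\alpha'\big)\le\delta e^{-cd}\qquad\text{for all }I\in\mathscr C,\ 0\le\eta\le\eta_1. \tag{3}
$$
If all response probabilities in $\mathscr C$ are at least some fixed $p>0$, it suffices to check (3) at $\eta=0$, because the replacement inflates probabilities by at most $(1+\eta/p)^n$.

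**Theorem 4.** *Let $\log(1/\delta)=O(d)$, and let $\mathcal R$ be reliable at a level $\alpha'<\alpha$. For every $\theta>0$,*
$$
\sup_{I\in\mathscr C}\ \mathbb P_I^\circ\big(|\mathcal R|\ge\theta q\ \text{ and }\ \mathcal R\text{ is not certified}\big)\to0 .
$$
*In particular, if $\mathcal R$ is equivariant, then $|\widehat R|\ge|\mathcal R|-o_p(q)$ along every sequence of instances.*

The competitor may be designed for one particular instance, while Algorithm 1 competes on all instances at once. The theorem does not use low rank, so it applies equally to approximately low-rank classes.

We next compare with procedures that need not be valid over a class. An *oracle* is an equivariant procedure that may depend on the true instance. It thus knows $M$ and every $P_{ij}$, and lacks only the labels. A sequence of instances is *weakly recoverable from $n'$ observations* if some oracle using $n'$ observations outputs a pilot whose expected strength is bounded away from zero.

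We also require that few signals lie arbitrarily close to the null set:
$$
\lim_{\omega\downarrow0}\ \limsup_{d\to\infty}\ \frac1q\,\#\big\{T:\ H_T=0,\ \operatorname{dist}(M_T,\Theta_0)<\omega\big\}=0. \tag{4}
$$
Any number of true nulls may lie on the boundary of $\Theta_0$.

**Theorem 5.** *Run Algorithm 1 over $\mathscr C_r$ with $\delta\to0$ and $\log(1/\delta)=o(d)$. Fix $\varepsilon\in(0,1)$ and $\alpha'<\alpha$, and put $n'=\lfloor(1-\varepsilon)n\rfloor$. Consider a sequence of instances that satisfies (4) and is weakly recoverable from $n'$ observations. Suppose that some oracle $\mathcal R^*$ using $n'$ observations satisfies*
$$
\liminf_{d\to\infty}\ \mathbb P\big(\mathrm{FDP}(\mathcal R^*)\le\alpha',\ \mathrm{TD}(\mathcal R^*)\ge t_d\big)>0
$$
*for some numbers $t_d$. Then*
$$
\mathbb P\big(\mathrm{FDP}(\widehat R)\le\alpha\big)\to1\qquad\text{and}\qquad \mathrm{TD}(\widehat R)\ge t_d-o_p(q).
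$$

When the non-nulls form a positive fraction of $\mathcal H$, dividing by their number gives the same comparison for power. The oracle needs to succeed only with positive probability, whereas Algorithm 1 succeeds with probability tending to one. The algorithm does not depend on $\varepsilon$ or $\alpha'$, and $n/d$ need not be large.

### 3.4 Testing with Continuous Responses

Now allow arbitrary laws on $\mathbb R$ with $\int y^2\,dP_{ij}\le b^2$, where $b$ is known, $\operatorname{rank}(M)\le r$ and $\|M\|_{\max}\le1$. Let $[y]_k$ be $y$ rounded toward zero to a multiple of $2^{-k}$ and clipped to $[-k,k]$. For each $k\ge1$, the rounded responses define a class of instances, with nulls still determined by $M$. Run Algorithm 1 on that class with $2^{-k}\delta$ in place of $\delta$. Let $\widehat R$ be the longest of the resulting lists, taking the smallest $k$ in a tie.

Some smoothness is needed for an oracle comparison, since a noiseless real response can reveal its own label. Given a probability measure $\nu$, let $P^{[k]}$ assign each rounding interval its $P$-mass, spread in proportion to $\nu$. We assume that, for some $\nu$,
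$$
\lim_{k\to\infty}\ \limsup_{d\to\infty}\ \max_{i,j}\ \mathrm{KL}\big(P_{ij}\,\|\,P_{ij}^{[k]}\big)=0. \tag{5}
$$

For example, (5) holds if $Y=M_{ij}+\sigma_{ij}\xi$, where the $\sigma_{ij}$ lie in a compact subset of $(0,\infty)$ and $\xi$ has a density with finite variance and finite entropy. To see this, take $\nu=N(0,1)$. The divergence in (5) equals $\mathrm{KL}(P_{ij}\|\nu)$ minus the divergence between the rounded laws. It is continuous in $(M_{ij},\sigma_{ij})$ and decreases to zero in $k$, so Dini's theorem applies.

**Theorem 6.** *(a) The list $\widehat R$ satisfies $\mathbb P(\mathrm{FDP}(\widehat R)>\alpha)\le\delta$ on every instance.*

*(b) Theorem 5 holds for instances that also satisfy (5), with oracles that see the unrounded responses.*

*(c) Suppose that the linear forms are the entries and that $Y=M_{ij}+\xi$, where $\xi$ has a known centered density with finite entropy and all moments finite. Run the procedure over all $M\in[-1,1]^{d_1\times d_2}$ with this noise. Then (a) and (b) hold with no assumption of low rank or weak recovery.*

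## 4 Weak Recovery and Its Necessity

Weak recovery asks only for a nonvanishing correlation with all $r$ singular directions. We give two sufficient conditions.

**Proposition 1.** *A sequence of instances is weakly recoverable from $n$ observations in each of the following cases.*

*(a) The responses have second moments at most $b^2$. The matrix $M=U\Lambda V^\top$ has rank $r$, and the rows of $U$ and $V$ have squared norms at most $\mu r/d_1$ and $\mu r/d_2$. Its smallest nonzero singular value satisfies*
$$
\lambda_{\min}\ge17\,b\,\mu r\sqrt{d_1^2d_2/n}.
$$

*(b) The responses lie in $[-1,1]$, and $\sigma_{\min}(W_1^\top MW_2)\gtrsim d_1d_2$. Here $W_1$ has rows $(1,m_i,\dots,m_i^{r-1})$, with $m_i$ the mean of row $i$ of $M$, and $W_2$ is formed in the same way from the column means.*

Condition (a) involves no logarithm and no condition number. Condition (b) does not involve $n$, so it applies at every positive sampling density. By the Vandermonde determinant, it covers any fixed full-rank model with $r$ user types and $r$ item types in which the types on each side have positive proportions and distinct mean ratings.

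The recovery assumption in Theorem 5 cannot be removed.

**Proposition 2.** *Let $\mathcal Y=\{-1,1\}$, $r=1$ and $0\in\Theta_0$.*

*(a) Suppose a sequence of instances is not weakly recoverable from $n$ observations. Then, along a subsequence, every equivariant procedure with $\sup_{\mathscr C_1}\mathbb P(\mathrm{FDP}>\alpha)\le e^{-cd}$ for some $c>0$ returns the empty list with probability tending to one.*

*(b) Let $\lambda\in(0,1]$ and $\lambda^2n\le\theta\sqrt{d_1d_2}$ with $\theta<1$. For every procedure with $\sup_{\mathscr C_1}\mathbb P(\mathrm{FDP}>\alpha)\le\delta$, there are sign vectors $u,v$ such that, under $M=\lambda uv^\top$, the probability of any rejection is at most $\sqrt\delta\,(1-\theta^2)^{-1/4}$.*

Part (a) and Theorem 5 give a dichotomy in rank one. Above the weak recovery threshold, oracle power is attainable. Below it, nothing can be discovered with exponential confidence.

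Part (b) shows that a gap remains at ordinary confidence. Take the linear forms to be entries and $\Theta_0=\{0\}$. Every hypothesis is then false, so the oracle has power one, while a valid procedure is powerless as $\delta\to0$. Once $\lambda^2n\ge300\,d_1$, Proposition 1(a) and Theorem 5 show that the power of Algorithm 1 tends to one.

## 5 Concluding Remarks

Control of false discoveries in matrix completion does not require that the matrix can be completed. Weak recovery is enough, and under it ignorance of the matrix and of the noise costs no power asymptotically.

The results have three limitations. First, Algorithm 1 is a statistical construction, and only the routine of Theorem 1 runs in polynomial time. In view of the computational gaps conjectured for sparse block models (Decelle et al., 2011), we do not expect an efficient version at every density. Second, power is compared up to $o(q)$ discoveries and without a rate. Rare or vanishing signals, which are accessible at the larger sample sizes of Ma et al. (2023), are not covered. Third, for $r>1$ we have not shown that recovery of every direction is necessary for oracle power. Theorem 4 still gives optimality among reliable procedures when only some directions can be recovered.

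# Supplement

We use two standard facts. The first is McDiarmid's (1989) inequality. If a function $f$ of $N$ independent variables changes by at most $w$ when one variable is changed, then
$$
\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp\{-2x^2/(Nw^2)\}.
$$
The second follows from the data processing inequality. For any event $E$,
$$
\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})+\log2}{\log(1/\widetilde{\mathbb P}(E))}. \tag{6}
$$

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Choose a polynomial $f(x)=\sum_{k=0}^Kc_kx^k$ within $\gamma/4$ of $\psi$ on $[-1,1]$. Choose $\eta_0\le\kappa/8$ so small that $|f(x')-f(x)|\le\gamma/4$ whenever $|x|\le1$ and $|x'-x|\le26\eta_0/\kappa^2$.

Put $m'=m/(4K+2)$. Form $2K+1$ disjoint folds whose sizes are independent Poisson variables with mean $m'$, and abstain if more than $m$ observations are needed. This has probability $e^{-\Omega(d)}$, so we may analyze the folds as if they were cut from an infinite sample. The folds are then independent. Within a fold, different rows are independent, and so are different columns.

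From the first fold compute
$$
\widehat G=\frac1{m'}\sum_lY_l\,u_{i_l}v_{j_l}^\top,\qquad\text{where }X_l=(i_l,j_l),
$$
and abstain if $\sigma_{\min}(\widehat G)<\kappa/2$. We have $\|\mathbb E\widehat G-G\|\le\eta_0$. The entries of $m'\widehat G$ are compound Poisson sums with bounded jumps. By Chernoff's bound, $\|\widehat G-G\|\le2\eta_0$ with probability $1-e^{-\Omega(d)}$. This proves (b).

Condition on such a $\widehat G$, and suppose the routine has not abstained. Then $\sigma_{\min}(G)\ge\kappa/4$, so (1) holds, and
$$
\|\widehat G^{-1}\|\le2/\kappa,\qquad\|\widehat G^{-1}-G^{-1}\|\le16\eta_0/\kappa^2.
$$

For each $h\le K$, use one new fold for each of
$$
\widehat A_i^{(h)}=\frac{d_1}{m'}\sum_{l:\,i_l=i}Y_lv_{j_l},\qquad
\widehat B_j^{(h)}=\frac{d_2}{m'}\sum_{l:\,j_l=j}Y_lu_{i_l}.
$$
Replace a sum by zero if it has more than $J$ terms. The number of terms is Poisson with mean of constant order. For a large enough constant $J$, the replacement therefore moves each expectation by at most $\eta_0$. The resulting vectors are bounded by a constant, and their means are within $2\eta_0$ of $A_i$ and $B_j$.

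Define the replicates $\widehat M^{(h)}_{ij}=\widehat A_i^{(h)\top}\widehat G^{-1}\widehat B_j^{(h)}$. They are independent over $h$, with a common mean $\widetilde M$. Since $\|A_i\|,\|B_j\|\le1$,
$$
\|\widetilde M-M\|_{\max}\le\frac2\kappa\big((1+2\eta_0)^2-1\big)+\frac{16\eta_0}{\kappa^2}\le\frac{26\eta_0}{\kappa^2}.
$$
The routine returns
$$
\widehat N=\frac1q\sum_{T\in R}\ \sum_{k=0}^Kc_k\prod_{h=1}^k\langle\widehat M^{(h)},T\rangle .
$$
Its mean is $q^{-1}\sum_{T\in R}f(\widetilde M_T)$, which is within $\gamma/2$ of $q^{-1}\sum_{T\in R}\psi(M_T)$.

Finally, $\widehat N$ is a function of the $d_1+d_2$ independent variables $(\widehat A_i^{(h)})_{h\le K}$ and $(\widehat B_j^{(h)})_{h\le K}$. Each affects $O(q/d)$ of the summands, and the summands are bounded. McDiarmid's inequality gives $|\widehat N-\mathbb E\widehat N|\le\gamma/2$ with probability $1-e^{-\Omega(d)}$, which proves (a). ∎

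### A.2 Proof of Theorem 2

Relabeling $X$ and $R$ together leaves $L_I(y)$ and $L_I(y;R)$ unchanged, because $\pi$ is uniform. Hence the algorithm is equivariant, and it suffices to work under $\mathbb P_I^\circ$.

Condition on $X$ and on the randomness used to break ties. Then $\widehat R$ is a function of $y$, and the conditional probability that its FDP exceeds $\alpha$ is
$$
\sum_yL_I\big(y;\widehat R(y)\big)\le\delta\sum_yQ(y)=\delta .\qquad∎
$$

### A.3 Proof of Theorem 3

Regard the rows and columns as the vertices of a bipartite graph, with one edge for each observation. Every factor $P_{\pi X_l}(y_l)$ lies in $[p,1]$. Deleting the crowded observations therefore increases each $\log Z$ by an amount between $0$ and $b_\Delta(X)\log(1/p)$. We may thus assume that the graph is simple and has degrees at most $\Delta$. Let $E_0$ be its edge set. Implicit constants below may depend on $p$, $\Delta$ and $\beta$.

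Put $\dot P=P'-P$ and $\dot H=H'-H$. For $u\in[0,1]$, let $P^u=P+u\dot P$, and define $N^u$ as $N$ with $H+u\dot H$ in place of $H$. For $E\subset E_0$, let $\langle\cdot\rangle_E$ denote the average over $\pi$ with weights proportional to
$$
w_E(\pi)=\prod_{l\in E}P^u_{\pi X_l}(y_l)\ e^{-\beta d\,(a-N^u(\pi))_+^2}.
$$
A transposition $\tau$ of two rows or two columns moves at most $2\Delta$ edges and changes $N^u$ by $O(1/d)$. Hence $w_E(\pi\tau)/w_E(\pi)\le B$ for a constant $B$.

**Step 1: a switching bound.** Let $x=(x_1,\dots,x_k)$, with $k\le s_1+s_2$, be distinct vertices, no two of which are joined by an edge of $E$. Let $A$ be an array with $|A|\le1$. Let $\phi$ satisfy $|\phi|\le1$ and change by $O(1/d)$ under a transposition. We claim that
$$
\big|\langle\phi(\pi)A(\pi x)\rangle_E\big|\le B^k\|A\|_\square+O(1/d). \tag{7}
$$

Draw $x_1',\dots,x_k'$ independently, with $x_h'$ uniform on the side of the graph that contains $x_h$. Let $\tau_h$ exchange $x_h$ and $x_h'$, and put $\tau=\tau_1\cdots\tau_k$. For each $x'$, the map $\pi\mapsto\pi\tau$ is a bijection. Therefore
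$$
\langle\phi(\pi)A(\pi x)\rangle_E=\Big\langle\mathbb E_{x'}\Big[\frac{w_E(\pi\tau)}{w_E(\pi)}\,\phi(\pi\tau)\,A(\pi\tau x)\Big]\Big\rangle_E. \tag{8}
$$

With probability $1-O(1/d)$, the $2k$ vertices are distinct and no edge of $E$ joins two of them. On this event $\tau x=x'$, and each edge is moved by at most one $\tau_h$. The edge part of the ratio in (8) then factorizes exactly over $h$.

Only a fraction $O(d^{-2})$ of the tuples in $\mathcal H$ meet two different pairs $\{x_h,x_h'\}$. Hence
$$
N^u(\pi\tau)-N^u(\pi)=\sum_h\big(N^u(\pi\tau_h)-N^u(\pi)\big)+O(d^{-2}),
$$
and each term of the sum is $O(1/d)$. Since $(a-\cdot)_+^2$ has a Lipschitz derivative, the same identity holds with $(a-N^u)_+^2$ in place of $N^u$. Consequently
$$
\frac{w_E(\pi\tau)}{w_E(\pi)}=\prod_{h=1}^kf_h(x_h')+O(1/d),\qquad f_h(x_h')=\frac{w_E(\pi\tau_h)}{w_E(\pi)}\in[0,B].
$$
All of these quantities are bounded on the exceptional event as well. The inner expectation in (8) is thus
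$$
\phi(\pi)\,\mathbb E_{x'}\Big[A(\pi x')\prod_hf_h(x_h')\Big]+O(1/d).
$$
The cut norm is invariant under relabeling, so (7) follows.

**Step 2: interpolation.** Let $Z^u=\mathbb E_\pi w_{E_0}(\pi)$. Then
$$
\frac{\partial\log Z^u}{\partial u}
=\sum_{l\in E_0}\frac{\langle\dot P_{\pi X_l}(y_l)\rangle_{E_0\setminus l}}{\langle P^u_{\pi X_l}(y_l)\rangle_{E_0\setminus l}}
+\frac{2\beta d}q\sum_{T\in R}\big\langle(a-N^u)_+\dot H_{\pi T}\big\rangle_{E_0}.
$$
In the first sum, each denominator is at least $p$. Since the graph is simple, no edge of $E_0\setminus l$ joins the endpoints of $l$. Thus (7) bounds each numerator by $O(\rho(I,I')+1/d)$.

In the second sum, only $O(q/d)$ tuples contain both endpoints of an edge. Their terms are bounded by one, and (7) applies to all the others.

The derivative is therefore $O(d\rho(I,I')+1)$. Integrating over $u\in[0,1]$ completes the proof. ∎

### A.4 Proof of Theorem 4

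**Lemma 1.** *For each fixed $\rho_0>0$, the class $\mathscr C$ has a subset $\mathscr N$ of size $d^{O(1)}$ such that every instance of $\mathscr C$, suitably relabeled, is within $\rho$-distance $3\rho_0$ of a member of $\mathscr N$.*

The lemma is proved in Section B.1. Let $c$ and $\eta_1$ be as in (3). We choose constants in the following order.

1. Take $\eta\in(0,\eta_1]$ with $(1-\eta)^{-n}\le e^{cd/10}$, and put $p=\eta/|\mathcal Y|$.
2. Take $\beta$ with $\exp\{-\beta d(\alpha-\alpha')^2\theta^2\}\le\delta e^{-cd}$. This is possible because $\log(1/\delta)=O(d)$.
3. Fix $\zeta>0$. Markov's inequality gives $\mathbb E\,b_\Delta(X)=O(d/\Delta+1)$. We may therefore take $\Delta$ so that the event $\mathcal E=\{b_\Delta(X)\log(1/p)\le cd/20\}$ has probability at least $1-\zeta$ for large $d$.
4. With $C$ from Theorem 3, take $\rho_0$ so that $C(3\rho_0d+1)\le cd/20$ for large $d$.

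The quantity $Z_I$ is unchanged when $I$ is relabeled. Passing from $I$ to $I^{(\eta)}$ multiplies each response probability by at least $1-\eta$, makes it at least $p$, and does not increase $\rho$. On $\mathcal E$, Theorem 3 therefore gives
$$
\sup_{I\in\mathscr C}Z_I(y;R,a)\le e^{cd/5}\sum_{J\in\mathscr N}Z_{J^{(\eta)}}(y;R,a)\qquad\text{for all }y,R,a. \tag{9}
$$
For $a=0$ we have $Z_I=L_I(y)$. Summing (9) over $y$ gives
$$
S(X)\le|\mathscr N|\,e^{cd/5}\qquad\text{on }\mathcal E. \tag{10}
$$

Now let $R=\mathcal R(X,y)$ and $a=\alpha|R|/q$. The exponential factor in $Z_I$ equals one when the FDP exceeds $\alpha$, so $L_I(y;R)\le Z_I(y;R,a)$. When $|R|\ge\theta q$ and the FDP is at most $\alpha'$, that factor is at most $\delta e^{-cd}$. Since $\mathscr C$ is closed under relabeling, (3) gives, for every $J\in\mathscr N$,
$$
\mathbb E\sum_y\mathbb I(|R|\ge\theta q)\,Z_{J^{(\eta)}}(y;R,a)
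\le\mathbb P^\circ_{J^{(\eta)}}\big(\mathrm{FDP}(\mathcal R)>\alpha'\big)+\delta e^{-cd}\le2\delta e^{-cd}. \tag{11}
$$
Here $\mathbb E$ averages over $X$ and any randomization in $\mathcal R$.

If $R$ is not certified at $y$, then for every $I\in\mathscr C$,
$$
L_I(y)\le S(X)Q(y)<\delta^{-1}S(X)\sup_{I'\in\mathscr C}L_{I'}(y;R).
$$
Sum this over those $y$ for which $R$ is uncertified and $|R|\ge\theta q$, and apply (9)–(11). We obtain
$$
\mathbb P_I^\circ\big(|\mathcal R|\ge\theta q,\ \mathcal R\text{ not certified}\big)\le\zeta+2|\mathscr N|^2e^{-3cd/5}.
$$
The second term tends to zero and $\zeta$ is arbitrary, which proves the first claim. For equivariant $\mathcal R$, the event has the same probability under $\mathbb P_I$. Since $\widehat R$ is at least as long as every certified list, the second claim follows. ∎

### A.5 Proof of Theorems 5 and 6

The FDP statements follow from Theorem 2, with a union bound over $k$ for Theorem 6. We prove the power statement of Theorem 6(b). The same argument proves Theorem 5 if rounding and refilling are read as the identity.

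Fix $\theta>0$ and $\alpha'<\alpha_1<\alpha_2<\alpha$. We may assume $t_d\ge\theta q$, because otherwise $\mathrm{TD}(\widehat R)\ge t_d-\theta q$ holds trivially.

There are two oracles. The list oracle *succeeds* if its output has FDP at most $\alpha'$ and at least $t_d$ true discoveries. The pilot oracle *succeeds* if its output has strength at least $\kappa$. For a small enough constant $\kappa>0$, each succeeds with probability at least $\kappa$. By equivariance, this holds under every relabeling of the true instance.

**Step 1: constants.** Put $\gamma=(\alpha_2-\alpha_1)\theta/3$. By (4), choose $\omega$ such that, for large $d$,
$$
\frac1q\sum_{T\in\mathcal H}\big(\psi_\omega(M_T)-H_T\big)\le\gamma. \tag{12}
$$
Let $\eta_0$ be given by Theorem 1 for $\kappa,\gamma,\psi_\omega$. Rounding at level $k_0$ moves a mean by at most $2^{-k_0}+b^2/k_0$. Choose $k_0$ so that this is at most $\eta_0/2$. Let $c$ be given by Theorem 1 for $b_0=k_0$ and $m=n-n'$.

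**Step 2: candidates.** We work with data rounded at a level $k\ge k_0$, to be chosen. Given a rounded data set of size $n'$, a *run* of an oracle is defined as follows. Each response is refilled by an independent draw from $\nu$ conditioned on its rounding interval, and the oracle is applied to the result. If the interval is $\nu$-null, any point of it is used.

Fix one oracle and a relabeling of the true instance. Let $\mathcal B$ be the set of rounded data sets on which a run succeeds with probability at least $e^{-cd/10}$. Consider the event that the oracle succeeds and the rounded data lie outside $\mathcal B$. Under the law of the refilled data, it has probability at most $e^{-cd/10}$.

The divergence of the true law from the refilled law is at most $n\max_{ij}\mathrm{KL}(P_{ij}\|P_{ij}^{[k]})$. By (5) and (6), we can fix $k$ so large that the event has true probability at most $\kappa/2$, for both oracles and all relabelings. The first $n'$ rounded observations then lie in $\mathcal B$ with probability at least $\kappa/2$.

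Their Hamming distance to $\mathcal B$ changes by at most one when one observation changes, and it vanishes with probability at least $\kappa/2$. By McDiarmid's inequality its mean is $O(\sqrt n)$, and it is at most $n^{2/3}$ with probability tending to one.

There are $e^{o(d)}$ rounded data sets within this distance of the observed one. On each, make $\lceil de^{cd/10}\rceil$ independent runs of each oracle. This produces $e^{cd/10+o(d)}$ candidate lists and as many candidate pilots, without using the unknown relabeling. With probability tending to one, uniformly over relabelings, the candidates include a successful list and a successful pilot.

**Step 3: a reliable procedure.** Extend each candidate list to a chain of supersets ending at $\mathcal H$, adding one hypothesis at a time. Apply Theorem 1 to every list in these chains and every candidate pilot. For this use the last $m$ observations rounded at level $k_0$, which are determined by the data rounded at level $k$. Let $\mathcal R$ return a longest list accepted at level $\alpha_2$ in the sense of (2), or the empty list if there is none.

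There are at most $e^{cd/5+o(d)}$ pairs, and they are independent of the last $m$ observations. Now let the data come from *any* instance of the class, with each response replaced with probability $\eta\le\eta_0/(4k_0)$. The responses given to the routine still have means within $\eta_0$ of the matrix of that instance. Hence the conclusions of Theorem 1 hold for all pairs at once, except with probability $e^{-cd/2}$. Since $\log(2^k/\delta)=o(d)$, the procedure $\mathcal R$ is reliable at level $\alpha_2$ for the class rounded at level $k$, with $2^{-k}\delta$ in place of $\delta$.

**Step 4: power.** Return to the true instance, randomly relabeled. Let $R^*$ be a successful candidate and $t^*=\mathrm{TD}(R^*)\ge t_d$. Since $|R^*|\le t^*/(1-\alpha')$, its chain contains a list $R$ with
$$
|R|=\min\{q,\lfloor t^*/(1-\alpha_1)\rfloor\}\ge\theta q.
$$
This list contains at least $t^*$ true discoveries, so $\mathrm{FDP}(R)\le\alpha_1$. When it is paired with a successful pilot, Theorem 1 and (12) give
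$$
\widehat N+\gamma\le\alpha_1|R|/q+3\gamma\le\alpha_2|R|/q.
$$
Thus $|\mathcal R|\ge|R|$ with probability tending to one. By Theorem 4, the same holds for $|\widehat R|$.

If $|R|=q$, then $\widehat R=\mathcal H$ and $\mathrm{TD}(\widehat R)\ge t_d$. Otherwise, on the event $\mathrm{FDP}(\widehat R)\le\alpha$,
$$
\mathrm{TD}(\widehat R)\ge(1-\alpha)|\widehat R|\ge\frac{1-\alpha}{1-\alpha_1}\,t_d-1.
$$
Since $\widehat R$ is equivariant, this bound also holds with probability tending to one under the fixed instance. Letting $\alpha_1\uparrow\alpha$ and $\theta\downarrow0$ proves Theorems 5 and 6(b).

**Proof of Theorem 6(c).** Only the checking routine changes, and no pilot is needed. Take a polynomial $f$ within $\gamma/4$ of $\psi_\omega$ on $[-1,1]$. The map $g\mapsto\mathbb Eg(\cdot+\xi)$ is triangular with unit diagonal on polynomials, so $f(x)=\mathbb Eg(x+\xi)$ for some polynomial $g$.

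By dominated convergence, we can choose $k_0$ with $|\mathbb Eg([x+\xi]_{k_0})-f(x)|\le\gamma/4$ for all $|x|\le1$. On the held-out sample use
$$
\widehat N=\frac1m\sum_l\mathbb I(X_l\in R)\,g([Y_l]_{k_0}).
$$
The summands are bounded. Replacing responses with a small enough probability therefore moves the mean by at most $\gamma/4$, and McDiarmid's inequality controls a further deviation of $\gamma/4$. This gives conclusion (a) of Theorem 1 for every bounded $M$, with no abstention. Steps 2–4 then apply with the list oracle alone. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

We use the energy increment argument for weak regularity. Start with the trivial partitions of the rows and of the columns. For each of the $|\mathcal Y|+1$ arrays $A$ among $H$ and the $P(y)$, let $\bar A$ be its average over products of classes.

Suppose that $\|A-\bar A\|_\square>\rho_0$ for one of these arrays. The maximum is attained by $\pm1$-valued functions. Refine the partitions by their signs, which multiplies the number of classes by at most $2^{s_1+s_2}$. By the Cauchy–Schwarz inequality, the new average differs from the old one by more than $\rho_0$ in $L^2$. Hence $\mathbb E\bar A^2$ increases by more than $\rho_0^2$, and the corresponding quantity does not decrease for the other arrays. These quantities lie in $[0,1]$, so the process stops after at most $(|\mathcal Y|+1)/\rho_0^2$ steps.

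Describe the instance by its class sizes and by its block averages, rounded down to multiples of $\rho_0$. There are $d^{O(1)}$ descriptions. Two instances with the same description are within distance $3\rho_0$ once their classes are aligned by a relabeling. Let $\mathscr N$ contain one instance for each description that occurs in $\mathscr C$. ∎

### B.2 Proof of Proposition 1

(a) For each pilot put $\widetilde G=n^{-1}\sum_lY_lu_{i_l}v_{j_l}^\top$, and let $D$ be the supremum of $\|\widetilde G-G\|$ over all pilots. Testing against unit vectors and using bilinearity gives
$$
D\le\max_{x\in\{\pm1\}^{d_1},\ z\in\{\pm1\}^{d_2}}\ \frac1n\sum_l\big(Y_lx_{i_l}z_{j_l}-\mathbb E\,Y_lx_{i_l}z_{j_l}\big).
$$
By symmetrization and the maximal inequality for Rademacher sums,
$$
\mathbb ED\le2b\sqrt{2(d_1+d_2)\log2/n}\le4b\sqrt{d_1/n}.
$$
The pilot $\big(\sqrt{d_1/(\mu r)}\,U,\ \sqrt{d_2/(\mu r)}\,V\big)$ has strength $\lambda_{\min}/(\mu r\sqrt{d_1d_2})\ge17b\sqrt{d_1/n}$. A pilot that maximizes $\sigma_{\min}(\widetilde G)$ loses at most $2D$ from this value. By Markov's inequality, its strength is at least $b\sqrt{d_1/n}$ with probability at least $1/2$.

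(b) Use the first half of the sample for the rows. If row $i$ has at least $r-1$ responses, call the first of them $Y^1,\dots,Y^{r-1}$ and put
$$
u_i=r^{-1/2}\big(1,\ Y^1,\ Y^1Y^2,\ \dots,\ Y^1\cdots Y^{r-1}\big).
$$
Otherwise put $u_i=0$. Define $v_j$ in the same way from the second half. Then
$$
\mathbb EG=\frac{p_1p_2}{r\,d_1d_2}\,W_1^\top MW_2,
$$
where $p_1$ and $p_2$ are the probabilities that a row and a column have enough responses. Both are bounded away from zero. Changing one observation changes $G$ by $O(1/d)$, so $\|G-\mathbb EG\|\to0$ in probability by McDiarmid's inequality. ∎

### B.3 Proof of Proposition 2

Let $\mathbb P_0$ be the law of the data when $M=0$. All hypotheses are then null, so any rejection gives an FDP of one.

(a) Pass to a subsequence along which the supremum, over oracle pilots, of the expected strength tends to zero. Under $\mathbb P_I^\circ$, let $\bar M_l$ be the posterior mean of $M^\pi$ given the first $l$ observations.

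A sign with mean $x$ has divergence at most $x^2$ from a fair sign, and $\mathbb E\|\bar M_l\|_{\rm F}^2$ is nondecreasing in $l$. The chain rule therefore gives
$$
\mathrm{KL}(\mathbb P_I^\circ\,\|\,\mathbb P_0)\le\frac n{d_1d_2}\,\mathbb E\|\bar M_n\|_{\rm F}^2=\frac n{d_1d_2}\,\mathbb E\langle M^\pi,M^{\pi'}\rangle,
$$
where $\pi'$ is a conditionally independent draw from the posterior.

Write $M=uv^\top$ with $\|u\|_{\max},\|v\|_{\max}\le1$. The pair $(u^{\pi'},v^{\pi'})$ is an oracle pilot with strength $|\langle M^\pi,M^{\pi'}\rangle|/(d_1d_2)$. Hence the divergence is $o(d)$. A rejection has $\mathbb P_0$-probability at most $e^{-cd}$, so (6) proves the claim.

(b) Draw $u,v$ uniformly, and let $\mathcal L$ be the likelihood ratio of the resulting mixture to $\mathbb P_0$. With independent copies $u',v'$, put $\xi_1=\langle u,u'\rangle/\sqrt{d_1}$, $\xi_2=\langle v,v'\rangle/\sqrt{d_2}$ and $t=\lambda^2n/\sqrt{d_1d_2}\le\theta$. The variables $\xi_1,\xi_2$ are independent and sub-Gaussian with parameter one. Hence
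$$
\mathbb E_0\mathcal L^2=\mathbb E\Big(1+\frac{t\,\xi_1\xi_2}n\Big)^n\le\mathbb Ee^{t\xi_1\xi_2}\le\mathbb Ee^{t^2\xi_2^2/2}\le(1-\theta^2)^{-1/2}.
$$
By the Cauchy–Schwarz inequality, the probability of a rejection, averaged over $u,v$, is at most $\sqrt\delta\,(1-\theta^2)^{-1/4}$. The same bound therefore holds for some pair $u,v$. ∎
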